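# Lexicographic Moments and Finite-Memory Risk-Sensitive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we determine which utility functions can be optimised with finite memory in discounted Markov decision processes. The agent's goal in these problems is to maximise the expected utility of its discounted return. We prove that a continuous utility admits finite-memory optimal policies in every finite MDP if and only if it is smooth and none of its derivatives changes sign. Some optimal policy then becomes stationary after finitely many steps. This extends a theorem of Jaquette for exponential utility to the largest possible class, which includes logarithmic and power utilities. The stationary part solves a lexicographic problem with one objective for each moment of the return. We show that both it and the switching time are computable, by proving that equality of return distributions is decidable. For a single discount factor, we also give an explicit bound on the number of moments needed.

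## 1 Introduction

An agent that maximises its expected discounted return in a finite Markov decision process (MDP) needs no memory. A risk-sensitive agent, which maximises the expected *utility* of that return, is in a different position. Suppose, for example, that its utility is logarithmic. Whether it should accept a gamble depends on how much it has earned and on how heavily the gamble is discounted, and these quantities take infinitely many values. For exponential utility, Jaquette [1976] showed that some optimal policy is nevertheless stationary from some time onwards. To our knowledge, two questions have remained open since. For which other utilities does finite memory suffice? And can the stationary policy, and the time at which to adopt it, always be computed?

In this work we answer both questions. We start from the method of Skalse et al. [2022] for lexicographic reinforcement learning. They give each objective its own discount factor, solve it over the actions that survive all earlier objectives, and use the positive gaps between action values to show that small errors leave the surviving actions unchanged. Expected utility has a hidden structure of this kind. At time $t$ the $k$th moment of the remaining return carries a weight of order $\gamma^{kt}$, so the moments eventually act as lexicographic objectives with discount factors $\gamma,\gamma^2,\dots$. We identify exactly when this yields a finite-memory policy. Since there are infinitely many objectives, we also supply a test that recognises when the remaining ones are irrelevant.

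### 1.1 Related Work

Lexicographic optimisation of moments was introduced by Jaquette [1973], who proved that stationary *moment-optimal* policies exist and obtained them by successively discarding actions. Our filter is his, with arbitrary signs and discount factors. His procedure is finite, but we know of no earlier bound on its length, and no test for whether it has finished when several actions remain. Similar filters appear in [Veinott, 1969; Gábor et al., 1998], and the expansion of a small risk in its moments is classical [Samuelson, 1970].

Ultimate stationarity for exponential utility is studied in [Jaquette, 1976; Chung and Sobel, 1987], and recently by Bäuerle et al. [2026]. Hau et al. [2023] compute near-optimal policies for this utility, using a horizon that grows with the required accuracy. For general utilities, Bäuerle and Rieder [2014] obtain optimal policies on an infinite augmented state space. Our results say when a finite one is enough. They differ from characterisations such as [Bouyer et al., 2021], in which the memory may not depend on the MDP.

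Return distributions are the subject of distributional reinforcement learning [Bellemare et al., 2023]. Equality of the laws of two *reward sequences* is decidable [Tzeng, 1992], but this does not settle equality of return distributions, because different sequences can have the same discounted sum. Bertrand et al. [2026] study the probability that the return equals a given number. Our tests adapt three tools from elsewhere: elimination by counting dimensions [Lipshitz, 1988], indicial equations for $q$-difference equations [Abramov et al., 1998], and the determinant argument of Shidlovskii's lemma [Shidlovskii, 1989].

## 2 Background

**Markov Decision Processes.** An MDP $\mathcal M$ has finite sets $S$ of states and $A$ of actions. Each pair $(s,a)$ has a finitely supported distribution over triples $(r,\gamma,s')$, consisting of a reward $r\in\mathbb R$, a discount factor $\gamma\in(0,1)$ and a next state. We write $\mathbb E_{s,a}$ for expectation under it. The usual model is the case of a *single discount factor*. An MDP is *rational* if all its numerical data are, and a *chain* is an MDP with one action.

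Let $\lambda_t=\gamma_0\cdots\gamma_{t-1}$. The *return* is $G=\sum_{t\ge0}\lambda_tr_t$. If $\bar\gamma$ is the largest discount factor, then $|G|\le B:=\max|r|/(1-\bar\gamma)$. For a stationary policy $\pi:S\to A$, let $G^\pi_s$ be the return from $s$, and let $G^\pi_{s,a}$ be the return when $a$ is taken first and $\pi$ is followed afterwards.

**Expected Utility.** A *utility* is a continuous function $u:I\to\mathbb R$ on an open interval. An *instance* consists of an MDP, an initial state and an initial wealth $w_0\in\mathbb R$, such that all possible values of $w_t=w_0+\sum_{j<t}\lambda_jr_j$ lie in a compact interval $J\subset I$. A policy is *optimal* if it maximises $\mathbb E\,u(w_0+G)$ among all history-dependent randomised policies.

A policy has *finite memory* if its action distribution is determined by the state of a deterministic finite automaton that reads the history. It is *ultimately stationary* if it follows one stationary policy at all times $t\ge N$, for some $N$. The second property implies the first.

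**Regularly Monotone Functions.** A function $u$ is *regularly monotone* if it is infinitely differentiable and no derivative $u^{(k)}$, $k\ge1$, takes both positive and negative values on $I$. Examples are $\pm e^{cw}$ and, on $(0,\infty)$, $\log w$ and $\pm w^p$.

A theorem of Bernstein states that regularly monotone functions are real-analytic; see [McHugh, 1975]. Each derivative is therefore either nowhere zero or identically zero. Indeed, $u^{(k)}$ is monotone and of one sign, so if it vanishes at a point then it vanishes on one side of that point.

## 3 Lexicographic Moment Filtering

Fix signs $\epsilon_1,\epsilon_2,\ldots\in\{+1,-1\}$, and let $A_0(s)=A$ and $v_0(s)=1$. For $k\ge1$, define $q_k$ and $v_k$ by

$$q_k(s,a)=\mathbb E_{s,a}\Big[\sum_{j<k}\binom kj r^{k-j}\gamma^jv_j(s')+\gamma^kv_k(s')\Big],\tag{1}$$

$$\epsilon_kv_k(s)=\max_{a\in A_{k-1}(s)}\epsilon_kq_k(s,a),\tag{2}$$

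and let $A_k(s)$ be the set of maximisers in (2). Given the earlier levels, this is an ordinary Bellman equation with contraction modulus $\bar\gamma^k$, so it has a unique solution. The sets $A_k(s)$ decrease to non-empty limits $A_\infty(s)$. With a single discount factor and $\epsilon_k=(-1)^{k+1}$, the stationary policies with actions in $A_\infty$ are Jaquette's moment-optimal policies.

Proofs of the results below are given in the appendices.

### 3.1 Utilities with Finite-Memory Optimal Policies

We first show that the filter gives exactly optimal behaviour at all late times. For $\kappa\ge1$, let $\tau>0$ be the smallest gap $|v_k(s)-q_k(s,a)|$ with $k\le\kappa$ and $a\in A_{k-1}(s)\setminus A_k(s)$. If no action is discarded, let $\tau=1$.

**Theorem 1.** *In any instance, let $\pi$ be a stationary policy with actions in $A_\kappa$. Some deterministic optimal policy follows $\pi$ at all times $t\ge N$, provided that:*

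1. *$u\in C^{\kappa+1}(I)$, and $\epsilon_ku^{(k)}>0$ on $J$ for $1\le k\le\kappa$;*
2. *either $A_\kappa=A_\infty$, or $u$ is a polynomial of degree $\kappa$;*
3. *$2\bar\gamma^NB^{k+1}\max_J|u^{(k+1)}|<\tau\min_J|u^{(k)}|$ for $1\le k\le\kappa$.*

Condition 3 holds for all large $N$. Note that $\pi$ depends on $u$ only through the signs of its derivatives. Agents with utilities $\log w$, $\sqrt w$ and $-e^{-w}$ can thus all end up following the same policy.

Our first main result is that no utility beyond the regularly monotone ones has this property, even if arbitrary finite memory is allowed.

**Theorem 2.** *For a continuous function $u:I\to\mathbb R$, the following are equivalent:*

1. *$u$ is regularly monotone;*
2. *every instance has a deterministic, ultimately stationary optimal policy;*
3. *every instance has a finite-memory optimal policy;*
4. *every instance with the single discount factor $1/2$ has a finite-memory optimal policy.*

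### 3.2 Stopping the Filter

To apply Theorem 1 we must recognise when $A_k=A_\infty$. By Lemma 1 in Appendix A, this happens exactly when the surviving actions have the same return distribution. This leads to Algorithm 1.

> **Algorithm 1: Lexicographic Moment Filtering**
>
> **Input:** $\mathcal M$ and the signs $\epsilon_1,\epsilon_2,\dots$
>
> 1. Set $k\gets0$, $A_0\gets A$, $v_0\gets1$.
> 2. Set $k\gets k+1$, and solve (1)–(2) for $v_k$ and $A_k$.
> 3. Choose any $\pi$ with $\pi(s)\in A_k(s)$ for all $s$.
> 4. If $G^\pi_{s,a}$ and $G^\pi_s$ have the same law for all $s$ and all $a\in A_k(s)$, return $(\pi,k)$. Otherwise go to line 2.

Our second main result is that the test in line 4 can be carried out.

**Theorem 3.** *Given a rational chain and two of its states, it is decidable whether the returns from these states have the same law.*

The return laws of one-state chains are the self-similar measures on $\mathbb R$ with positive contraction ratios. Theorem 3 therefore also decides equality of such measures with rational parameters, with no separation condition.

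With a single discount factor we obtain a bound that does not depend on the numerical data. Let

$$K(n,\ell)=\prod_{h=1}^{n-1}\binom{h+\ell-1}{h}\le\ell^{\,n(n-1)/2}.$$

**Theorem 4.** *Consider a chain with $n$ states, a single discount factor, and at most $\ell$ distinct reward values. If the returns from two states have equal moments of all orders less than $K(n,\ell)$, then they have the same law.*

This bound is exponential. Replacing it by a polynomial would prove a lower bound in algebraic complexity which, to our knowledge, is open. Write $j_0,\dots,j_{m-1}$ for the binary digits of $j$.

**Proposition 1.** *If Theorem 4 holds with a polynomial in $n$ and $\ell$ in place of $K$, then the polynomials*

$$F_m=\sum_{j<2^m}(-1)^j\binom{2^m-1}{j}x_0^{j_0}\cdots x_{m-1}^{j_{m-1}}$$

*require algebraic branching programs of size $2^{\Omega(m)}$ over $\mathbb R$.*

We close this section with the consequences for planning.

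**Corollary 1.** *For a rational MDP and computable signs, Algorithm 1 is effective, and it halts with $A_k=A_\infty$. If there is a single discount factor and there are $\ell$ reward values, then:*

1. *it halts within $K(|S|+1,\ell)$ rounds;*
2. *a moment-optimal policy can be found in polynomial space, and in polynomial time for fixed $|S|$.*

For $z\in(0,1]$, the problem with *stake* $z$ is to maximise $\mathbb E\,u(w_0+zG)$. For exponential utility, varying $z$ amounts to varying the risk parameter.

**Corollary 2.** *Let $u$ be regularly monotone and not a polynomial, with $u^{(k)}(w)$ computable from $k\ge0$ and $w$. Suppose that $\mathcal M$, $w_0$ and the endpoints of $J$ are rational. Then:*

1. *one can compute $\pi$ and $N$ such that, for every stake, some optimal policy follows $\pi$ from time $N$;*
2. *there is an algorithm which, given $z$ to arbitrary precision, returns an exactly optimal policy for all but finitely many $z\in(0,1]$, and never returns a suboptimal one.*

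*If $u$ is instead a regularly monotone polynomial with rational coefficients, then an optimal policy is computable for every rational stake.*

## 4 Examples

**The switching time.** Take one state, $\gamma=1/2$ and $u(w)=-e^{-w}$. A safe action pays $1$, and a risky action pays $0$ or $3$ with equal probability. The risky action is better at time $t$ exactly when $(1+e^{-3\lambda_t})/2<e^{-\lambda_t}$, that is, when $\lambda_t<\log\frac{1+\sqrt5}2\approx0.48$. The optimal policy plays safe twice, and then takes the action selected by the filter forever.

**Ties.** Let $X$ be binomial with parameters $k$ and $1/2$. Its laws conditioned on being even and on being odd share their first $k-1$ moments, but not the $k$th. The filter can thus be idle for arbitrarily many rounds before it discards an action. Using these two laws for the rewards of two absorbing states shows that the bound $K(2,\ell)=\ell$ is tight.

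A tie can also last forever. In a one-state MDP, let one action pay uniformly from $\{0,\frac12\}$ with discount factor $\frac12$, and let another pay uniformly from $\{0,\frac13,\frac23\}$ with discount factor $\frac13$. Both give a return that is uniform on $[0,1]$.

**Infinite memory.** By Theorem 2, any utility with a kink or an inflection point requires infinite memory in some instance. So does $\tanh$ on $(0,\infty)$, although it is increasing, concave and analytic, because its third derivative changes sign.

## 5 Discussion and Conclusions

We have shown that the regularly monotone utilities are exactly the continuous utilities for which finite memory always suffices in discounted MDPs. For these utilities the infinite-horizon problem reduces, exactly and effectively, to a finite-horizon problem followed by a lexicographically chosen stationary policy.

Two questions remain. At the finitely many exceptional stakes in Corollary 2, different return laws have the same expected utility, and we do not know how to certify such numerical ties. The true growth rate of the bound in Theorem 4 is also unknown, although Proposition 1 suggests that a polynomial bound would be hard to prove.

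## References

- [Abramov et al., 1998] S. Abramov, P. Paule and M. Petkovšek. $q$-Hypergeometric solutions of $q$-difference equations. *Discrete Mathematics*, 180.
- [Bäuerle and Rieder, 2014] N. Bäuerle and U. Rieder. More risk-sensitive Markov decision processes. *Mathematics of Operations Research*, 39(1).
- [Bäuerle et al., 2026] N. Bäuerle, M. Pitera and Ł. Stettner. Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. arXiv:2601.06998.
- [Bellemare et al., 2023] M. Bellemare, W. Dabney and M. Rowland. *Distributional Reinforcement Learning*. MIT Press.
- [Berkowitz, 1984] S. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters*, 18(3).
- [Bertrand et al., 2026] N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin and M. Vardi. The stochastic target discounted-sum problem. arXiv:2609.03670.
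- [Bouyer et al., 2021] P. Bouyer, Y. Oualhadj, M. Randour and P. Vandenhove. Arena-independent finite-memory determinacy in stochastic games. *CONCUR*.
- [Chung and Sobel, 1987] K.-J. Chung and M. Sobel. Discounted MDP's: Distribution functions and exponential utility maximization. *SIAM Journal on Control and Optimization*, 25(1).
- [Gábor et al., 1998] Z. Gábor, Z. Kalmár and C. Szepesvári. Multi-criteria reinforcement learning. *ICML*.
- [Hau et al., 2023] J. L. Hau, M. Petrik and M. Ghavamzadeh. Entropic risk optimization in discounted MDPs. *AISTATS*.
- [Hrubeš, 2013] P. Hrubeš. On the real $\tau$-conjecture and the distribution of complex roots. *Theory of Computing*, 9.
- [Jaquette, 1973] S. Jaquette. Markov decision processes with a new optimality criterion: Discrete time. *Annals of Statistics*, 1(3).
- [Jaquette, 1976] S. Jaquette. A utility criterion for Markov decision processes. *Management Science*, 23(1).
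- [Koiran, 2011] P. Koiran. Shallow circuits with high-powered inputs. *Innovations in Computer Science*.
- [Lipshitz, 1988] L. Lipshitz. The diagonal of a D-finite power series is D-finite. *Journal of Algebra*, 113(2).
- [McHugh, 1975] J. McHugh. A proof of Bernstein's theorem on regularly monotonic functions. *Proceedings of the AMS*, 47.
- [Samuelson, 1970] P. Samuelson. The fundamental approximation theorem of portfolio analysis in terms of means, variances and higher moments. *Review of Economic Studies*, 37(4).
- [Shidlovskii, 1989] A. Shidlovskii. *Transcendental Numbers*. De Gruyter.
- [Skalse et al., 2022] J. Skalse, L. Hammond, C. Griffin and A. Abate. Lexicographic multi-objective reinforcement learning. *IJCAI*.
- [Tzeng, 1992] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21(2).
- [Veinott, 1969] A. Veinott. Discrete dynamic programming with sensitive discount optimality criteria. *Annals of Mathematical Statistics*, 40(5).

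## A Ultimate Stationarity Proof

We begin by relating the filter to return distributions.

**Lemma 1.** *Let $\pi$ be a stationary policy with actions in $A_k$. Then:*

1. *for $j\le k$, $s\in S$ and $a\in A$, the $j$th moments of $G^\pi_s$ and $G^\pi_{s,a}$ are $v_j(s)$ and $q_j(s,a)$;*
2. *$A_k=A_\infty$ if and only if $G^\pi_{s,a}$ and $G^\pi_s$ have the same law for all $s$ and all $a\in A_k(s)$.*

*Proof.* Let $m_j(s)$ be the $j$th moment of $G^\pi_s$. Expanding $(r+\gamma G^\pi_{s'})^j$ shows that the $j$th moment of $G^\pi_{s,a}$ is the right-hand side of (1) at level $j$, with $m$ in place of $v$. For $j\le k$ we have $v_j(s)=q_j(s,\pi(s))$. By induction on $j$, the vectors $m_j$ and $v_j$ are then fixed points of the same contraction, and so are equal. This proves part 1.

If $A_k=A_\infty$, then part 1 applies to every $j$, and $q_j(s,a)=v_j(s)$ for $a\in A_k(s)$. Bounded random variables with equal moments have the same law.

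Conversely, suppose that the laws agree, and that $A_j=A_k$ for some $j\ge k$. By part 1, $v_i=m_i$ for $i\le j$. Substituting $m_{j+1}$ for $v_{j+1}$ in (1) gives the value $m_{j+1}(s)$ for every $a\in A_j(s)$. Hence $m_{j+1}$ is the unique solution of (2), and $A_{j+1}=A_j$. Induction gives $A_\infty=A_k$. ∎

*Proof of Theorem 1.* Consider a history of length $t\ge N$ with state $s$, wealth $w$ and accumulated discount $\lambda\le\bar\gamma^N$. Define

$$V_t=\mathbb E\,u(w+\lambda G^\pi_s),\qquad Q_t(a)=\mathbb E\,u(w+\lambda G^\pi_{s,a}).$$

Both $w$ and all the arguments of $u$ here lie in $J$. We claim that $Q_t(a)\le V_t$ for every $a$.

If $a\in A_\kappa(s)$, then equality holds by condition 2 and Lemma 1. Otherwise $a\in A_{k-1}(s)\setminus A_k(s)$ for some $k\le\kappa$. The moments of order below $k$ then agree, and $\epsilon_k(v_k(s)-q_k(s,a))\ge\tau$. Taylor's theorem at $w$, with conditions 1 and 3, gives

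$$V_t-Q_t(a)\ \ge\ \frac{\lambda^k}{k!}\Big(\tau\min_J|u^{(k)}|-2\lambda B^{k+1}\max_J|u^{(k+1)}|\Big)>0 .$$

The conditional expectation of $V_{t+1}$, given the history and the action $a_t$, is $Q_t(a_t)$. Thus $(V_t)_{t\ge N}$ is a bounded supermartingale under every policy. It converges to $u(w_0+G)$, since $\lambda_t\to0$ and $u$ is uniformly continuous on $J$. Therefore

$$\mathbb E\,u(w_0+G)\le\mathbb E\,V_N,$$

with equality for policies that follow $\pi$ from time $N$. There are finitely many histories of length $N$, so backward induction gives a deterministic way to maximise $\mathbb E\,V_N$. Continuing with $\pi$ is then optimal. ∎

## B Characterisation Proof

The following lemma extracts a local sign condition from the existence of finite-memory policies.

**Lemma 2.** *Suppose that statement 4 of Theorem 2 holds. Let $c_0,\dots,c_m$ be real numbers, not all zero, with sum zero, and let $D_\delta(w)=\sum_jc_ju(w+j\delta)$. Then for every $x\in I$ there are a neighbourhood $W$ of $x$ and a sign $\sigma\in\{+1,-1\}$ such that $\sigma D_\delta\ge0$ on $W$ for arbitrarily small $\delta>0$.*

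*Proof.* Choose $L>0$ with $[x-2L,x+3L]\subset I$. Put $\delta_t=3L\,2^{-t}$, and choose $t_0\ge1$ with $m\delta_{t_0}\le L$.

We build an MDP with discount factor $1/2$. It initially pays $0$ or $3L/2$ with equal probability at each step, whatever the agent does. After each step from the $t_0$th onwards, it moves independently with probability $1/2$ to a decision state. There, action $\sigma\in\{+1,-1\}$ pays $3Lj$ with probability proportional to $\max(\sigma c_j,0)$. All later rewards are zero. Every initial wealth $w_0\in[x-2L,x-L]$ gives an instance.

The histories that end in the decision state correspond to pairs $(t,i)$ with $t\ge t_0$ and $0\le i<2^t$, the wealth being $w_0+i\delta_t$. Each has positive probability. Since the $c_j$ sum to zero, the advantage of action $+1$ over action $-1$ is a positive multiple of $D_{\delta_t}(w_0+i\delta_t)$. A deterministic policy $\sigma(t,i)$ is therefore optimal exactly when

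$$\sigma(t,i)\,D_{\delta_t}(w_0+i\delta_t)\ge0\quad\text{for all }(t,i).\tag{3}$$

For a fixed policy, (3) defines a closed set of values of $w_0$.

An optimal finite-memory policy can be made deterministic here, by choosing an action in the support of each of its output distributions. There are only countably many deterministic finite-memory policies, and by assumption their closed sets cover $[x-2L,x-L]$. By Baire's theorem, one policy satisfies (3) for all $w_0$ in some subinterval $(b-2\eta,b+2\eta)$ with $\eta>0$.

For every large $t$ there is an index $i_t<2^t$ with $|b+i_t\delta_t-x|\le\eta$. Then $\sigma(t,i_t)D_{\delta_t}\ge0$ on $W=(x-\eta,x+\eta)$. One of the two signs occurs for infinitely many $t$. ∎

*Proof of Theorem 2.* Assume statement 1. If $u$ is constant, every policy is optimal. If it is a polynomial of degree $\kappa\ge1$, then its first $\kappa$ derivatives are nowhere zero. Otherwise all its derivatives are nowhere zero. In both cases we let $\epsilon_k$ be the sign of $u^{(k)}$, and in the second we choose $\kappa\ge1$ with $A_\kappa=A_\infty$. Theorem 1 then gives statement 2. The implications from 2 to 3 and from 3 to 4 are immediate.

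Now assume statement 4. Write $\Delta_\delta u(w)=u(w+\delta)-u(w)$, and apply Lemma 2 to $D_\delta=\Delta_\delta^ku$ for $k\ge1$. As $\delta\to0$, the functions $\delta^{-k}\Delta^k_\delta u$ converge to $u^{(k)}$ in the sense of distributions. Near each point, $u^{(k)}$ is thus a distribution of one sign, and hence a measure. For $k\ge2$ this implies $u\in C^{k-2}$. Since $k$ is arbitrary, $u$ is infinitely differentiable. Moreover, for each $k$, every point has a neighbourhood on which $u^{(k)}$ does not take both signs.

It remains to exclude a change of sign across an interval of zeros. Suppose that $u^{(k)}(y)<0<u^{(k)}(z)$ with $y<z$. The other order is handled in the same way, as the conclusion of Lemma 2 is unchanged by negating $u$. Let

$$y'=\sup\{w<z:u^{(k)}(w)<0\},\qquad x=\inf\{w>y':u^{(k)}(w)>0\}.$$

The local sign property gives $y'<x$, and continuity gives $x<z$. The function $u^{(k)}$ vanishes on $[y',x]$, is non-negative on $[x,z]$, and is positive at points arbitrarily close to $x$.

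Subtract from $u$ the polynomial of degree less than $k$ that agrees with it on $[y',x]$, and call the result $g$. Then $g=0$ on $[y',x]$. By Taylor's formula with integral remainder, $g>0$ on $(x,z]$. Now apply Lemma 2 at $x$ to

$$D_\delta(w)=2\Delta^k_\delta u(w)-\Delta^k_\delta u(w+\delta),$$

which is unchanged if $u$ is replaced by $g$. Let $W$ be the resulting neighbourhood. For all small $\delta$ we have $x-k\delta\in W$ and

$$D_\delta(x-k\delta)=-g(x+\delta)<0.$$

On the other hand, fix $w\in W$ with $u^{(k)}(w)>0$. Then $\delta^{-k}D_\delta(w)\to u^{(k)}(w)>0$. So $D_\delta$ takes both signs on $W$ for all small $\delta$, contradicting Lemma 2. This proves statement 1. ∎

## C Equality of Return Distributions

Consider a chain with $n$ states, and let $\varphi_s(\theta)=\mathbb E\,e^{\theta G_s}$. These functions are entire, and satisfy

$$\varphi_s(\theta)=\mathbb E_s\big[e^{\theta r}\varphi_{s'}(\gamma\theta)\big].\tag{4}$$

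For distinct states $s_1,s_2$, let $f=\varphi_{s_1}-\varphi_{s_2}$, and write $\operatorname{ord}$ for the order of vanishing at $0$. The two returns have the same law exactly when $f=0$. Otherwise $\operatorname{ord}f$ is the first order at which their moments differ.

An *exponential polynomial* is a finite sum $\sum_ic_ie^{\omega_i\theta}$ with distinct frequencies $\omega_i$. If it has $p\ge1$ non-zero terms then its order is less than $p$, because its derivatives of orders $0,\dots,p-1$ at $0$ are the image of $(c_i)$ under an invertible Vandermonde matrix. Those with rational coefficients and frequencies form an integral domain $\mathcal E$, in which arithmetic, equality and Taylor coefficients are computable.

*Proof of Theorem 3.* Suppose that there are $d$ distinct discount factors. Let $\Lambda_h\subset(0,1]$ be the set of products of at most $h$ of them, with repetition, including the empty product. Since $|\Lambda_h|\le(h+1)^d$, we can find $h$ such that

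$$|\Lambda_{h+1}|<(1+1/n)\,|\Lambda_h|.$$

Put $\Lambda=\Lambda_h$ and $\partial=\Lambda_{h+1}\setminus\Lambda_h$, so that $n|\partial|<|\Lambda|$.

For $\lambda\in\Lambda$, equation (4) expresses $\varphi_s(\lambda\theta)$ as an $\mathcal E$-linear combination of functions $\varphi_{s'}(\mu\theta)$, where $\mu\in\Lambda\cup\partial$ and $\mu<\lambda$. Working through $\Lambda$ in increasing order, we can therefore express each $f(\lambda\theta)$ as an $\mathcal E$-linear combination of the $n|\partial|$ functions $\varphi_s(\mu\theta)$ with $\mu\in\partial$.

The matrix of coefficients has more rows than columns. Linear algebra over the fraction field of $\mathcal E$ thus produces $b_\lambda\in\mathcal E$, not all zero, such that

$$\sum_{\lambda\in\Lambda}b_\lambda(\theta)f(\lambda\theta)=0.\tag{5}$$

Let $m=\min_\lambda\operatorname{ord}b_\lambda$, and let $c_\lambda$ be the coefficient of $\theta^m$ in $b_\lambda$. If $f\ne0$ and $k=\operatorname{ord}f$, then the coefficient of $\theta^{m+k}$ in (5) gives

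$$\sum_{\lambda\in\Lambda}c_\lambda\lambda^k=0.\tag{6}$$

Let $\lambda_*$ be the largest $\lambda$ with $c_\lambda\ne0$, and compute an integer $K\ge0$ such that

$$|c_{\lambda_*}|>\sum_{\lambda<\lambda_*}|c_\lambda|(\lambda/\lambda_*)^K.$$

Then (6) fails for every $k\ge K$. Hence the laws are equal if and only if their moments of order less than $K$ are equal. These moments are rational, and can be computed from (1). ∎

*Proof of Theorem 4.* Let $\beta=1/\gamma>1$, and let $\varphi$ be the column vector $(\varphi_s)$. Equation (4) can be written as

$$\varphi(\beta\theta)=M(\theta)\varphi(\theta).$$

Each entry of $M(\theta)$ is a linear form in the at most $\ell$ functions $e^{\beta\theta r}$, and $M(0)$ is a stochastic matrix. Suppose that $f\ne0$. We show that $\operatorname{ord}f<K(n,\ell)$.

For row vectors $y$ over the field $\mathbb R((\theta))$ of formal Laurent series, define $(Ty)(\theta)=y(\beta\theta)M(\theta)$. Let $c_0$ be the difference of the unit row vectors for $s_1$ and $s_2$, and let $c_j=T^jc_0$. By induction,

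$$c_j(\theta)\varphi(\theta)=f(\beta^j\theta).$$

Let $\rho\le n$ be the least integer such that $c_\rho$ lies in the span of $c_0,\dots,c_{\rho-1}$. This span is mapped into itself by $T$. Let $U$ be the matrix with rows $c_0,\dots,c_{\rho-1}$, which has rank $\rho$.

Among the $\rho\times\rho$ submatrices of $U$, choose $U_0$ with $\operatorname{ord}\det U_0$ as small as possible, and put $Y=U_0^{-1}U$. By Cramer's rule the entries of $Y$ are power series. Also, $\rho$ of its columns form an identity matrix. Invariance of the row space gives a matrix $C$ with

$$Y(\beta\theta)M(\theta)=C(\theta)Y(\theta).\tag{7}$$

Reading (7) on the identity columns shows that the entries of $C$ are power series. At $\theta=0$ we obtain $Y(0)M(0)=C(0)Y(0)$, where $Y(0)$ has full row rank. Every eigenvalue of $C(0)$ is therefore an eigenvalue of $M(0)$, and so has modulus at most $1$.

Let $\psi=Y\varphi$. Then

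$$U_0\psi=\big(f(\beta^j\theta)\big)_{0\le j<\rho},\tag{8}$$

so $\psi\ne0$. By (7), $\psi(\beta\theta)=C(\theta)\psi(\theta)$. If $\psi_k\theta^k$ is the lowest non-zero term of $\psi$, then $\beta^k\psi_k=C(0)\psi_k$. As $\beta>1$, this forces $k=0$. Multiplying (8) by the adjugate of $U_0$ now gives

$$\operatorname{ord}f\le\operatorname{ord}\big(\det U_0\cdot\psi\big)=\operatorname{ord}\det U_0.$$

Finally, $c_j=c_0M(\beta^{j-1}\theta)\cdots M(\theta)$ is linear in each of the groups of functions $\{e^{\beta^i\theta r}\}_r$ with $1\le i\le j$. So $\det U_0$ is a polynomial in these groups that is homogeneous of degree $\rho-i$ in the $i$th, for $1\le i<\rho$. It is thus a non-zero exponential polynomial with at most

$$\prod_{h=1}^{\rho-1}\binom{h+\ell-1}{h}\le K(n,\ell)$$

terms, and its order is less than $K(n,\ell)$. ∎

The next argument borrows its idea from work relating the roots of polynomials to circuit lower bounds [Koiran, 2011; Hrubeš, 2013].

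*Proof of Proposition 1.* A branching program is a layered graph with edges labelled by constants or variables. It computes the sum, over all paths from source to sink, of the products of their labels. Take one of size $p$ for $F_m$, and substitute $x_i=e^{2^i\theta}$. It then computes $(1-e^\theta)^{2^m-1}$.

Duplicate the nodes so as to record the sign of a path. This writes the function as $F^+-F^-$, where each part is computed by a program of size $O(p)$ with labels $ce^{\omega\theta}$, $c>0$. The difference is non-zero and vanishes at $0$, so $F^+(0)=F^-(0)>0$.

In each of the two programs, let $Z(v)$ be the total weight at $\theta=0$ of the paths from $v$ to the sink, and delete the nodes with $Z(v)=0$. Turn an edge $v\to v'$ at layer $t\ge0$ with label $ce^{\omega\theta}$ into a transition with probability $cZ(v')/Z(v)$ and reward $2^t\omega$. Make the sinks absorbing with reward zero, and take $\gamma=1/2$.

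The returns from the two sources have moment generating functions $F^\pm(\theta)/F^\pm(0)$. Their moments first differ at order $2^m-1$, while the combined chain has $O(p)$ states and reward values. A polynomial bound in Theorem 4 therefore gives $p=2^{\Omega(m)}$. ∎

## D Computing Optimal Policies

*Proof of Corollary 1.* Each round of Algorithm 1 solves a rational discounted MDP. The variable $G^\pi_{s,a}$ is the return from one extra state added to the chain of $\pi$, so Theorem 3 decides line 4. By Lemma 1, the algorithm stops at the first $k\ge1$ with $A_k=A_\infty$.

With a single discount factor, put $K=K(|S|+1,\ell)$. Lemma 1 and Theorem 4 give $A_{K-1}=A_\infty$, which proves part 1.

For part 2, we claim that a stationary policy $\pi$ has its actions in $A_{K-1}$ if and only if, for every $(s,a)$, the first non-zero number (if any) in the sequence

$$\epsilon_k\big(\mathbb E(G^\pi_s)^k-\mathbb E(G^\pi_{s,a})^k\big),\qquad 1\le k<K,$$

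is positive. Necessity follows from Lemma 1. For sufficiency, induction on $k$ shows that the moments of $\pi$ solve (1)–(2), with $A_k(s)$ consisting of the actions whose first $k$ differences vanish.

These moments solve a non-singular, block-triangular rational linear system. Its bit size is polynomial in $K$ and the input size, and each bit can be computed in polynomial space. Rational linear systems can be solved in uniform NC [Berkowitz, 1984], and hence in space polylogarithmic in their size. As $\log K$ is polynomial in the input size, we can test all stationary policies in polynomial space. For fixed $|S|$, both $K$ and the number of policies are polynomial, so the search takes polynomial time. ∎

*Proof of Corollary 2.* The derivatives of $u$ are nowhere zero, so their signs are computable. Algorithm 1 then gives $\pi$, $\kappa$ and $\tau$, and we can find an $N$ that satisfies condition 3 of Theorem 1. With stake $z$ the wealth remains in $J$, and the proof of that theorem applies with $z\lambda$ in place of $\lambda$. This proves part 1.

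There are finitely many deterministic policies that follow $\pi$ from time $N$. Each induces a finite rational chain, obtained by unfolding its first $N$ steps. Using Theorem 3, keep one policy for each return law.

If $G$ and $G'$ are the returns of two different policies that we keep, then

$$z\mapsto\mathbb E\,u(w_0+zG)-\mathbb E\,u(w_0+zG')$$

is analytic on a neighbourhood of $[0,1]$. Its $k$th derivative at $0$ is $u^{(k)}(w_0)(\mathbb E\,G^k-\mathbb E\,G'^k)$, which is non-zero for some $k$. It therefore has finitely many zeros in $[0,1]$.

For any $z$ outside the union of these finite sets, the remaining policies have distinct values. Each value can be approximated with a certified error by truncating the return. We refine the approximations until one policy is provably best, and return it. This proves part 2.

Finally, if $u$ is a non-constant rational polynomial, take $\kappa=\deg u$ in Theorem 1. For rational $z$ the values of the finitely many candidate policies are rational combinations of moments, and can be compared exactly. If $u$ is constant, any policy is optimal. ∎
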